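# Optimal trade-offs between objective and constraint products for generalized trust region subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-time algorithms for the generalized trust region subproblem (GTRS) multiply by the objective matrix and the constraint matrix equally often. Both counts grow polynomially as the definiteness margin $\xi$ of the matrix pencil shrinks. We ask whether this cost can be moved to the cheaper matrix, and answer the question for instances that become well conditioned after an unknown change of variables. Up to constant and logarithmic factors, exactly three pairs of counts are Pareto optimal for accuracy $\epsilon$: in units of $\epsilon^{-1/2}$, they are $(1,\xi^{-1})$, $(\xi^{-1/2},\xi^{-1/2})$ and $(\xi^{-1},1)$. When the two matrices commute, the optimal pairs fill the whole hyperbola through these points. We also determine the trade-off for a scale of classes between these extremes. The lower bounds hold for all adaptive randomized algorithms.

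**Key words.** generalized trust region subproblem, definite pencils, matrix-vector complexity, lower bounds

**AMS subject classifications.** 90C20, 90C26, 90C60, 65F10

## 1. Introduction

This paper concerns the generalized trust region subproblem

$$
\text{(GTRS)}\qquad \min\ f(x):=x^TAx+2a^Tx\quad\text{s.t.}\quad h(x):=x^TBx+2b^Tx+d\le 0,
$$

in which both symmetric $n\times n$ matrices may be indefinite.

Moré [14] characterized the global solutions of the GTRS. Hazan and Koren [9] solved it in linear time when $B\succ0$. Jiang and Li [10] obtained the first linear-time algorithm for indefinite $B$, assuming that some convex combination $P$ of $A$ and $B$ satisfies $P\succeq\xi I$. Wang and Kılınç-Karzan [19] gave a simpler algorithm through a convex reformulation, and Wang, Lu and Kılınç-Karzan [20] obtained linear convergence on regular instances. The worst-case bounds in [10, 19, 20] have the form $\tilde O(N\epsilon^{-1/2})$ times powers of $1/\xi$ and related parameters. Here $N$ counts the nonzero entries of both matrices together.

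The two matrices can have very different costs. For example, $A$ may be a dense Hessian while $B$ is sparse. Moreover, a linear change of variables leaves the problem intact but can make $\xi$ arbitrarily small. This raises a question that seems not to have been studied: *which of the two matrices has to pay for a small $\xi$?*

Related problems have a simple answer. For generalized eigenvalue problems with $B\succ0$, the conditioning of $B$ can be charged to the products with $B$ at essentially no extra cost [1, 7]. In composite convex optimization, gradient sliding attains the optimal oracle counts of two summands simultaneously [11, 12].

We show that the GTRS behaves differently. Let $T_A$ and $T_B$ be the numbers of products with $A$ and $B$. Suppose that the eigenvalues of $P^{-1}A$ and $P^{-1}B$ are bounded away from zero and infinity. These eigenvalues do not depend on the coordinates, so $\xi$ then measures bad scaling alone. Up to constant and logarithmic factors, the results are as follows.

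| Instances | Pareto optimal values of $\sqrt\epsilon\,(T_A,T_B)$ |
|---|---|
| general | $(1,\xi^{-1})$, $(\xi^{-1/2},\xi^{-1/2})$ and $(\xi^{-1},1)$ only |
| $AB=BA$ | $(t,\xi^{-1}/t)$ for all $1\le t\le\xi^{-1}$ |

Thus either count can be made nearly independent of $\xi$, which the bounds in [10, 19, 20] do not provide. In general, however, once one count falls below a small constant times $(\xi\epsilon)^{-1/2}$, the other must be of order $\xi^{-1}\epsilon^{-1/2}$ at least. A partial saving costs as much as the full saving.

Our algorithm solves the GTRS on a Krylov subspace, as Gould et al. [8] do for a ball constraint. It includes a random starting vector for the hard case, as in Carmon and Duchi [3]. The subspace is generated by an approximate inverse of one member of the pencil, and the way this inverse is applied determines the two counts. The intermediate trade-offs use absolute value preconditioning [18].

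For the lower bounds, the cheap matrix is a saddle-point matrix built from a hidden matrix $C$. The matrix $P$ is a block diagonal Schur complement preconditioner for it, of the kind studied in [13, 15]. The key point is that $P$ can be chosen as a polynomial in $C$ and $C^T$ of degree $O(\xi^{-1/2})$, while the optimal value reveals the smallest singular value of $C$ at the scale $\xi\sqrt\epsilon$. This gives

$$
T_B+\xi^{-1/2}\,T_A=\Omega(\xi^{-1}\epsilon^{-1/2}).
$$

Lower bounds for a single matrix were proved in [2, 17] and, with access to the transpose, in [5, 21]. We prove the version that we need by adapting the argument of Braverman et al. [2].

Section 2 states the results. Sections 3 and 4 develop the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

**Notations.** We write $v^*$ for the optimal value, $|H|=(H^2)^{1/2}$, $\|x\|_P=(x^TPx)^{1/2}$, and $\sigma_{\min}$ for the smallest singular value. Matrix norms are spectral norms. We set

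$$
G=A-B,\qquad W_\nu=\nu A+(1-\nu)B.
$$

Arithmetic is exact. In Sections 2–4, constants in $O(\cdot)$ may depend polynomially on the parameter $\chi$ introduced below. In Section 5 they are absolute.

## 2. Main results

### 2.1. Preliminary

We use the S-lemma in the following form.

**Lemma 2.1** (see [16]). *Let $V$ be a subspace containing a point with $h<0$. If $v=\inf\{f(x):x\in V,\ h(x)\le0\}$ is finite, then there is $\lambda\ge0$ such that $f+\lambda h\ge v$ on $V$.*

We also need two standard polynomial approximations.

**Lemma 2.2.** *(i) For $0<\alpha<\beta$ and $0<\tau<1$, there is a polynomial $\pi$ of degree $\lceil\sqrt{\beta/\alpha}\,\ln(2/\tau)\rceil$ with $\pi(0)=1$ and $|\pi|\le\tau$ on $[\alpha,\beta]$.*

*(ii) For $D\ge1$, there is a polynomial $\phi_D$ of degree at most $D$ with*

$$
1\le\phi_D(s)\sqrt{s+D^{-2}}\le2\qquad(0\le s\le1).
$$

*Proof.* Part (i) is the usual bound for a rescaled Chebyshev polynomial $\mathcal T_k$. For (ii), let $k=\lceil D\rceil$ and $\beta\ge D^{-2}$. Then $\mathcal T_k(1+2\beta)\ge1+2k^2\beta\ge3$. Hence the polynomial

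$$
r_\beta(s)=\frac{1-\mathcal T_k(1-2s)/\mathcal T_k(1+2\beta)}{s+\beta},
$$

of degree $k-1$, satisfies $2/3\le(s+\beta)r_\beta(s)\le4/3$ on $[0,1]$. The integral $\int_0^\infty(x+u^2)^{-1}du$ is a constant multiple of $x^{-1/2}$. We may therefore take $\phi_D$ to be a multiple of $\int_0^\infty r_{D^{-2}+u^2}\,du$. ∎

Throughout, $0<\xi\le1/4$ and $\chi,\omega\ge2$ are known to the algorithm.

**Assumption 2.3.**

(a) $\|A\|,\|B\|\le1$, the matrix $B$ has a negative eigenvalue, and $P:=W_\mu\succeq\xi I$ for some $\mu\in(0,1]$.

(b) All eigenvalues of $P^{-1}A$ and $P^{-1}B$ have modulus in $[1/\chi,\chi]$. Moreover, $\|a\|_{P^{-1}},\|b\|_{P^{-1}},|d|\le1$.

(c) $P\preceq\omega|A|$ and $P\preceq\omega|B|$.

Part (a) is a normalized form of the regularity condition in [10], and $\mu$ need not be known. Part (b) is invariant under linear changes of variables. Its first half says that both matrices are well conditioned in coordinates where $P=I$. Equivalently,

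$$
\chi^{-2}P\preceq HP^{-1}H\preceq\chi^2P,\qquad H\in\{A,B\}.\tag{2.1}
$$

Its second half can be arranged by rescaling, and fixes the unit in which $\epsilon$ is measured. Part (c) grades the instances. It is no restriction when $\omega$ is large, as the next lemma shows.

**Lemma 2.4.** *Suppose that (a) and (b) hold, and let $H\in\{A,B\}$.*

*(i) We have $H^2\succeq\xi\chi^{-2}P$. Part (c) holds with $\omega=\chi\xi^{-1/2}$, and with $\omega=\chi$ if $AB=BA$.*

*(ii) If (c) holds, then $|H|\preceq\chi^2\omega P$.*

*(iii) There is an optimal solution $x^*$ with $\|x^*\|_P\le3\chi$.*

*Proof.* By (2.1) and $P\preceq I$,

$$
H^2\succeq\xi HP^{-1}H\succeq\xi\chi^{-2}P\succeq\xi\chi^{-2}P^2.
$$

The square root is operator monotone, which gives (c) with $\omega=\chi\xi^{-1/2}$. The commuting case follows by simultaneous diagonalization. For (ii), write $|H|=H|H|^{-1}H\preceq\omega HP^{-1}H$.

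For (iii), choose $y_0$ with

$$
\|y_0\|_P=1,\qquad y_0^TBy_0\le-1/\chi,\qquad b^Ty_0\le0.\tag{2.2}
$$

The point $\sqrt\chi\,y_0$ is feasible and has objective value at most $\chi^2+2\sqrt\chi\le2\chi^2$. Every feasible $x$ with $f(x)\le2\chi^2$ satisfies

$$
\|x\|_P^2-2\|x\|_P-1\le\mu f(x)+(1-\mu)h(x)\le2\chi^2.
$$

Hence $\|x\|_P\le3\chi$, and the minimum is attained. ∎

### 2.2. The trade-off

For $1\le t\le\xi^{-1/2}$, define

$$
\Phi(t)=\begin{cases}\xi^{-1}\min\{1,\omega/t\},&t<\xi^{-1/2},\\ \xi^{-1/2},&t=\xi^{-1/2}.\end{cases}
$$

For $\epsilon,\delta\in(0,1)$, put $\ell=\ln\big(n\chi/(\xi\epsilon\delta)\big)$.

**Theorem 2.5.** *Let Assumption 2.3 hold and let $1\le t\le\xi^{-1/2}$. With probability at least $1-\delta$, Algorithm 2 returns a feasible $x$ with $f(x)\le v^*+\epsilon$. It uses*

$$
T_A=O\big(t\,\epsilon^{-1/2}\ell^2\big),\qquad T_B=O\big(\Phi(t)\,\epsilon^{-1/2}\ell^2\big)
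$$

*products. The same guarantee is attainable with the two counts interchanged.*

In the lower bounds, an algorithm knows $a,b,d,\mu$ and all parameters. It accesses $A$ and $B$ through adaptively chosen products with vectors, and may use randomness and unlimited computation. It has *budgets* $(T_A,T_B)$ if no run exceeds these numbers of products. We only ask it to estimate $v^*$. An $\epsilon$ optimal solution yields such an estimate after one more product with $A$.

**Theorem 2.6.** *There are absolute constants $c>0$ and $\chi_0$ with the following property. Let $\chi,\omega\ge\chi_0$, $\epsilon\le c$ and $n\ge\xi^{-1}\epsilon^{-1/2}$. Suppose that an algorithm estimates $v^*$ within $\epsilon$, with probability at least $2/3$, on every instance of dimension $n$ satisfying Assumption 2.3.*

*(i) Each budget is at least $c\,\min\{\chi,\omega,\xi^{-1}\}^{1/2}\epsilon^{-1/2}$.*

*(ii) Let $1\le t\le\xi^{-1/2}$. If one budget is at most $c\,t\,\epsilon^{-1/2}$, then the other is at least*

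$$
c\,\min\{1,\omega/t\}\,\xi^{-1}\epsilon^{-1/2}.
$$

*If the algorithm is required to succeed only when $AB=BA$, then (i) still holds, and (ii) holds with $\omega$ replaced by $1$.*

Fix $\chi\ge\chi_0$. Taking $\omega=\chi\xi^{-1/2}$, and $t=\xi^{-1/2}$ in (ii), gives the first row of the table in Section 1. Taking $\omega=\chi$ gives the second row. For intermediate $\omega$, the frontier contains an arc of a hyperbola and jumps by a factor $\omega$ at the balanced point.

Part (i) also shows that a condition such as (b) is necessary. When $\chi,\omega\ge1/\xi$, each budget is $\Omega((\xi\epsilon)^{-1/2})$ even if the other is unlimited.

**Corollary 2.7.** *Fix $\chi$ and let the parameters be as in Theorem 2.6. Suppose that a product with one matrix costs $N_1$ and a product with the other costs $N_2\le N_1$. Up to a factor $O(\ell^2)$, with $\delta=1/3$, the least worst-case cost of the products needed to solve (GTRS) to accuracy $\epsilon$ is*

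$$
\frac1{\sqrt\epsilon}\left(N_1+\min\left\{\frac{N_2}{\xi},\ \sqrt{\frac{\omega N_1N_2}{\xi}},\ \frac{N_1}{\sqrt\xi}\right\}\right).
$$

*Proof.* The three terms are attained by Theorem 2.5 with $t=1$, $t=\sqrt{\omega N_2/(\xi N_1)}$ and $t=\xi^{-1/2}$. When the middle term is strictly smallest, the middle choice lies in $(\omega,\xi^{-1/2})$.

Conversely, an algorithm of cost at most $M$ has budgets $M/N_1$ and $M/N_2$. Put $t=M\sqrt\epsilon/(cN_1)$, which is at least $1$ by Theorem 2.6(i). If $t>\xi^{-1/2}$, then $M\ge cN_1(\xi\epsilon)^{-1/2}$. Otherwise, part (ii) gives $M\ge cN_2\xi^{-1}\epsilon^{-1/2}$ or $M^2\ge c^2\omega N_1N_2/(\xi\epsilon)$. ∎

## 3. Subroutines

Put $\eta=\epsilon/(500\chi^4)$. Call $\nu\in[0,1]$ *admissible* if all eigenvalues of $P^{-1}W_\nu$ have modulus in $[1/\chi,\chi]$. The values $0$ and $1$ are admissible. Since $W_\nu=P+(\nu-\mu)G$ and $\pm G\preceq2\chi P$, we also have

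$$
\tfrac12P\preceq W_\nu\preceq\tfrac32P\qquad\text{if }|\nu-\mu|\le1/(4\chi),\tag{3.1}
$$

so these values are admissible too. An *approximate inverse* is a symmetric invertible matrix $Y$ such that $\|Y^{-1}-W_\nu\|\le\eta\xi$ for some admissible $\nu$.

### 3.1. Computing an approximate inverse

For an interval $\mathcal I$, let $\pi$ be the polynomial of Lemma 2.2(i) with tolerance $\eta\xi/2$, and put $r_{\mathcal I}(s)=(1-\pi(s))/s$. The matrices below are polynomials in $A$ and $B$, and are only applied to vectors.

> **Algorithm 1.** Inverses$(t)$
>
> **Require:** $1\le t\le\xi^{-1/2}$.
> **Ensure:** a list of matrices containing an approximate inverse.
>
> 1. If $t=\xi^{-1/2}$, set $S=I$ and $\mathcal I=[\xi/2,1]$.
> 2. Else, if $t\ge\omega$, set $D=\omega/(\xi t^2)$, $S=\phi_D(B^2)$ and $\mathcal I=[\omega/(4\chi^2t^2),\,3\omega]$.
> 3. Else, set $\mathcal I=[\xi^2/\chi^2,1]$ and return the single matrix $B\,r_{\mathcal I}(B^2)$.
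> 4. Return the matrices $r_{\mathcal I}(SW_\nu)S$ for $\nu=j/\lceil2\chi\rceil$, $j=0,\dots,\lceil2\chi\rceil$.

**Theorem 3.1.** *The list returned by Algorithm 1 contains an approximate inverse. Each matrix in the list can be applied with $O(t\ell)$ products with $A$ and $O(\Phi(t)\ell)$ products with $B$.*

*Proof. Runtime:* In lines 1, 2 and 3, the degree of $r_{\mathcal I}$ is $O(\xi^{-1/2}\ell)$, $O(t\ell)$ and $O(\xi^{-1}\ell)$, respectively. In line 2 we have $D\ge1$. Applying $S$ then takes $O(D)$ products with $B$, and $tD=\Phi(t)$. Line 3 does not use $A$.

*Correctness:* In line 3, the spectrum of $B^2$ lies in $\mathcal I$ by Lemma 2.4(i). The returned matrix is $Y=B^{-1}(I-\pi(B^2))$, so $\|Y^{-1}-B\|\le\eta\xi$.

In the other cases, choose a grid value $\nu$ satisfying (3.1) and write $W=W_\nu$. We claim that the spectrum of $SW$ lies in $\mathcal I$. This is clear for line 1. For line 2, Lemmas 2.2(ii) and 2.4(ii) give

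$$
\frac{P}{2\omega}\preceq\frac{|B|}2\preceq S^{-1}\preceq|B|+\frac ID\preceq\Big(\chi^2\omega+\frac{t^2}{\omega}\Big)P\preceq\frac{2\chi^2t^2}{\omega}P,
$$

and the claim follows from (3.1). Now

$$
Y=r_{\mathcal I}(SW)S=W^{-1/2}\big(I-\pi(W^{1/2}SW^{1/2})\big)W^{-1/2}.
$$

Thus $Y$ is symmetric and $\|Y^{-1}-W\|\le\eta\xi\|W\|\le\eta\xi$. ∎

If $B$ were definite, line 3 could work with $B$ instead of $B^2$, and degree $O(\xi^{-1/2}\ell)$ would suffice. This is where indefiniteness enters the counts.

### 3.2. A subspace containing a nearly optimal solution

In this subsection, $\pi$ is the polynomial of Lemma 2.2(i) for the interval $[\eta/(8\chi^2),32\chi^3]$ and the tolerance $\tau$ given by

$$
\tau^2=\frac{\eta^2\delta^3\xi}{10^4\chi^5n}.
$$

Its degree is $k=O(\epsilon^{-1/2}\ell)$. For a matrix $Y$ and a vector $z$, let

$$
\mathcal K(Y,z)=\operatorname{span}\{(YG)^jv:\ 0\le j\le2k,\ v\in\{Ya,Yb,z\}\}.
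$$

**Theorem 3.2.** *Let $Y$ be an approximate inverse and let $z$ be a standard Gaussian vector. With probability at least $1-\delta$, the restriction of (GTRS) to any subspace $V\supseteq\mathcal K(Y,z)$ is strictly feasible and has optimal value $v_V\le v^*+\epsilon/2$.*

*Proof. Step 1: an implicit preconditioner.* Put $E=Y^{-1}-W_\nu$ and $\hat P=P+E$. Then $\pm E\preceq\eta P$. The space $\mathcal L=\operatorname{span}\{Y^{-1},G\}$ contains $W_\theta+E$ for every $\theta$, and in particular it contains $\hat P$. For every $H\in\mathcal L$, the matrix $YH$ is an affine function of $YG$.

Let $Q=Y\hat PY$. The eigenvalues of $P^{-1}Y^{-1}$ have modulus in $[1/(2\chi),2\chi]$, so

$$
(8\chi^2)^{-1}P\preceq Q^{-1}\preceq8\chi^2P.\tag{3.2}
$$

For $H\in\mathcal L$, the matrix $QH=(Y\hat P)(YH)$ is a polynomial of degree at most two in $YG$.

Suppose in addition that $0\preceq H\preceq4\chi P$, and put $\Pi=\pi(QH)$. The matrix $QH$ is self-adjoint in the inner product defined by $Q^{-1}$, and its spectrum lies in $[0,32\chi^3]$. Splitting the spectrum at $\eta/(8\chi^2)$ and using (3.2), we get

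$$
(\Pi y)^TH(\Pi y)\le\eta\|\Pi y\|_P^2+\tau^2y^THy\qquad\text{for all }y.\tag{3.3}
$$

If $H\succeq\eta P$, no eigenvalue lies below the splitting point, and the first term on the right can be dropped.

*Step 2: $V$ detects negative curvature.* Let $u_-$ and $u_+$ be eigenvectors for the smallest and largest eigenvalues of $\hat P^{-1}G$, with $\|u_\pm\|_{Q^{-1}}=1$. By (3.2), each $z^TQ^{-1}u_\pm$ is Gaussian with variance at least $\xi/(8\chi^2)$. Hence, with probability at least $1-\delta$,

$$
(z^TQ^{-1}u_\pm)^2\ge\frac{\delta^2\xi}{128\chi^2}\quad\text{for both signs},\qquad\|z\|^2\le\frac{2n}\delta.
$$

We assume this event from now on. We claim that for every $\theta\in[0,1]$,

$$
W_\theta\succeq0\text{ on }V\quad\Longrightarrow\quad W_\theta+E+4\eta\hat P\succeq0\quad\Longrightarrow\quad W_\theta\succeq-6\eta P.\tag{3.4}
$$

Only the first implication needs proof. Let $\beta$ be the smallest eigenvalue of

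$$
\hat P^{-1}(W_\theta+E)=I+(\theta-\mu)\hat P^{-1}G,
$$

and put $H=W_\theta+E-\beta\hat P\in\mathcal L$. Since $|\beta|\le2\chi$, we have $0\preceq H\preceq4\chi P$. One of $u_\pm$, say $u$, lies in the kernel of $H$.

The vector $x=\Pi z$ lies in $V$. Because $\pi(0)=1$, we have $x^TQ^{-1}u=z^TQ^{-1}u$, and so $\|x\|_P^2\ge\delta^2\xi/(1024\chi^4)$. Also $z^THz\le8\chi n/\delta$. By (3.3) and the choice of $\tau$, it follows that $x^THx\le2\eta\|x\|_P^2$. If $W_\theta\succeq0$ on $V$, then

$$
-\beta\,x^T\hat Px=x^THx-x^TW_\theta x-x^TEx\le3\eta\|x\|_P^2\le4\eta\,x^T\hat Px.
$$

Thus $\beta\ge-4\eta$, which proves (3.4).

*Step 3: duality on $V$.* By (2.2) and (3.4) with $\theta=0$, the matrix $B$ has a negative direction in $V$. The restricted problem is therefore strictly feasible, and $v_V\ge v^*$ is finite. Lemma 2.1 gives $\theta=1/(1+\lambda)\in(0,1]$ such that

$$
\theta v_V\le\theta f(x)+(1-\theta)h(x)\qquad\text{for all }x\in V.\tag{3.5}
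$$

In particular, $W_\theta\succeq0$ on $V$, so (3.4) applies. Evaluating its last inequality at $y_0$ gives $\theta\chi-(1-\theta)/\chi\ge-6\eta$, whence $\theta\ge1/(3\chi^2)$.

Now take $H=W_\theta+E+6\eta\hat P\in\mathcal L$, with the corresponding $\Pi$. Then

$$
\eta P\preceq H\preceq4\chi P,\qquad W_\theta\preceq H\preceq W_\theta+9\eta P.
$$

Let $g=\theta a+(1-\theta)b$ and $J(x)=x^THx+2g^Tx+(1-\theta)d$. The minimizer of $J$ is $y=-H^{-1}g$. With $r(s)=(1-\pi(s))/s$, the vector

$$
x=y-\Pi y=-r(QH)(Y\hat P)Yg
$$

lies in $V$. By the sharper form of (3.3),

$$
J(x)-J(y)=(\Pi y)^TH(\Pi y)\le\tau^2g^TH^{-1}g\le\tau^2/\eta\le\eta.
$$

Combining this with (3.5), we obtain

$$
\theta v_V\le J(x)\le J(x^*)+\eta\le\theta v^*+9\eta\|x^*\|_P^2+\eta.
$$

Lemma 2.4(iii) now gives $v_V-v^*\le3\chi^2(81\chi^2+1)\eta\le\epsilon/2$. ∎

## 4. Main algorithm

The main algorithm adds up the subspaces generated by all the candidates from Algorithm 1. It never has to identify a positive definite member of the pencil.

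> **Algorithm 2.** GTRS$(t)$
>
> **Require:** an instance satisfying Assumption 2.3, $\epsilon,\delta\in(0,1)$ and $1\le t\le\xi^{-1/2}$.
> **Ensure:** an $\epsilon$ optimal solution, with probability at least $1-\delta$.
>
> 1. Draw a standard Gaussian vector $z$.
> 2. Compute an orthonormal basis $U$ of the sum of the spaces $\mathcal K(Y,z)$ over all $Y$ in Inverses$(t)$.
> 3. Form $U^TAU$, $U^TBU$, $U^Ta$ and $U^Tb$.
> 4. Find a feasible $\epsilon/2$ optimal solution $y$ of the GTRS with these data and the constant $d$. Return $Uy$.

*Proof of Theorem 2.5. Correctness:* By Theorem 3.1, one of the matrices $Y$ is an approximate inverse. On the event of Theorem 3.2, the problem in line 4 is feasible and has value at most $v^*+\epsilon/2$. Hence $h(Uy)\le0$ and $f(Uy)\le v^*+\epsilon$.

*Runtime:* Line 2 applies $G$ and the matrices $Y$ a total of $O(k)$ times. Line 3 takes $O(k)$ products with each matrix. Since $k=O(\epsilon^{-1/2}\ell)$, the counts follow from Theorem 3.1. The proof of Theorem 3.1 remains valid with $A$ in place of $B$ in lines 2 and 3 of Algorithm 1, which interchanges the counts. ∎

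The remaining work consists of $O(n)$ operations per product, $O(nk^2)$ operations in lines 2 and 3, and one GTRS in $O(k)$ variables. The algorithm is therefore linear-time in the sense of [10].

## 5. Lower bounds

### 5.1. Testing the smallest singular value

Let $X$ be an $m\times m$ matrix of independent standard Gaussian entries. We use two facts:

- For fixed $u>0$, $\Pr(\sqrt m\,\sigma_{\min}(X)\ge u)\to e^{-u-u^2/2}$ as $m\to\infty$ [6].
- $\Pr(\|X\|>3\sqrt m)\le e^{-m/2}$ [4].

**Lemma 5.1.** *Let $\sigma_0>0$ be smaller than an absolute constant, and let $m=\lfloor1/(6\sigma_0)\rfloor$. Suppose that a randomized algorithm distinguishes*

$$
\sigma_{\min}(C)\ge\sigma_0\quad\text{(``large'')}\qquad\text{from}\qquad\sigma_{\min}(C)\le\sigma_0/20\quad\text{(``small'')}
$$

*with probability at least $2/3$, for all $C\in\mathbb R^{m\times m}$ with $\|C\|\le1$. Then it needs $\Omega(1/\sigma_0)$ products with $C$ and $C^T$.*

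*Proof.* A constant number of repetitions reduces the error probability to $10^{-3}$. Suppose that the resulting algorithm uses at most $m/2$ products, and run it on $C=X/(3\sqrt m)$. The input is large whenever $\sqrt m\,\sigma_{\min}(X)\ge1/2$. Since $e^{-5/8}>0.53$, the algorithm answers "large" with probability at least $1/2$ for all sufficiently large $m$.

Let $\mathcal U$ be the span of the vectors multiplied by $X^T$. Let $\mathcal V$ be the span of $X^T\mathcal U$ and the vectors multiplied by $X$. Then $m':=m-\dim\mathcal V\ge m/2$. After the algorithm stops, reveal $X$ on all of $\mathcal V$. Condition on everything revealed and on the random seed.

Each new query exposes a row or column of the unexplored block of $X$, in an orthonormal basis determined by the past. By induction and rotation invariance, the block from $\mathcal V^\perp$ to $\mathcal U^\perp$ is conditionally standard Gaussian. Moreover, $X\mathcal V^\perp\subseteq\mathcal U^\perp$, because $X^T\mathcal U\subseteq\mathcal V$.

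Let $\mathcal V_0=\{x\in\mathcal V:Xx\in\mathcal U^\perp\}$, and let $\mathcal U_1$ be the orthogonal complement of $X\mathcal V_0$ in $\mathcal U^\perp$. Both spaces are determined by the revealed data. Almost surely $X$ is invertible, so $\dim\mathcal V_0=\dim\mathcal V-\dim\mathcal U$ and $\dim\mathcal U_1=m'$. The block $Z$ of $X$ from $\mathcal V^\perp$ to $\mathcal U_1$ is thus conditionally an $m'\times m'$ standard Gaussian matrix.

For every $y\in\mathcal V^\perp$ there is $x\in\mathcal V_0$ with $X(x+y)=Zy$. Since $\|x+y\|\ge\|y\|$, we get $\sigma_{\min}(X)\le\sigma_{\min}(Z)$.

For large $m$, the event $\sqrt{m'}\,\sigma_{\min}(Z)\le1/120$ has conditional probability at least $1/200$. On this event $\sigma_{\min}(C)\le1/(240m)\le\sigma_0/20$. So the algorithm answers "large" on a small input with probability at least $1/400$. This exceeds the permitted $10^{-3}+e^{-m/2}$, a contradiction. ∎

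### 5.2. Hard pencils

Let $D\ge w\ge1$, $\rho=1/(wD)$ and $0<\zeta\le\rho$. For a square matrix $C$ with $\|C\|\le1$, put

$$
K=\begin{pmatrix}-\zeta I&C\\C^T&\rho I\end{pmatrix}.
$$

This matrix is indefinite and $\|K\|\le2$. Define

$$
\Gamma(s)=\sqrt{(s+D^{-2})(s+w^{-2})},\qquad\psi=\phi_D\phi_w,\qquad p(s)=\zeta+5s\psi(s),\qquad q=\Gamma^2\psi.
$$

Both $p$ and $q$ are polynomials of degree $O(D)$. Let

$$
R=\begin{pmatrix}p(CC^T)&0\\0&q(C^TC)\end{pmatrix}.\tag{5.1}
$$

**Lemma 5.2.** *The matrix $R$ has the following properties.*

*(i) A product with $R$ takes $O(D)$ products with $C$ and $C^T$.*

*(ii) $\zeta I\preceq R\preceq21I$, and all eigenvalues of $R^{-1}K$ have modulus in $[1/172,2]$.*

*(iii) Let $0<\epsilon_1\le1$, $\sigma_0^2=\epsilon_1\zeta\rho$ and $\theta^*=\max\{\theta:R+\theta K\succeq0\}$. If $\sigma_{\min}(C)\ge\sigma_0$, then $\theta^*\ge1+\epsilon_1/4$. If $\sigma_{\min}(C)\le\sigma_0/20$, then $\theta^*\le1+\epsilon_1/20$.*

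*Proof.* Part (i) follows from the degrees of $p$ and $q$. The singular value decomposition of $C$ splits $K$ and $R$ simultaneously into blocks

$$
K_\sigma=\begin{pmatrix}-\zeta&\sigma\\\sigma&\rho\end{pmatrix},\qquad R_\sigma=\begin{pmatrix}p(s)&0\\0&q(s)\end{pmatrix},\qquad s=\sigma^2,
$$

one for each singular value $\sigma$. For $0\le\sigma\le1$ we have

$$
\max\{\rho,\sigma/w,s\}\le\Gamma\le\min\{2,\rho+3\sigma\},\qquad1\le\psi\Gamma\le4,\qquad\Gamma\le q\le4\Gamma.\tag{5.2}
$$

It follows that $\zeta\le p\le21$ and $\rho\le q\le8$. It also follows that

$$
5s\le pq\le4\zeta\rho+12\zeta\sigma+80s\le86(\zeta\rho+s).
$$

Hence the entries of $R_\sigma^{-1/2}K_\sigma R_\sigma^{-1/2}$ have modulus at most one, and its determinant is $-(\zeta\rho+s)/(pq)\le-1/86$. This proves (ii).

For $\theta\ge0$, a Schur complement shows that $R_\sigma+\theta K_\sigma\succeq0$ if and only if

$$
\zeta(\theta-1)\le s\left(5\psi-\frac{\theta^2}{q+\theta\rho}\right).
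$$

The right side is at most $20s/\rho$, which gives the upper bound in (iii). For $\theta\le2$, the right side is at least $s/\Gamma(s)$, which increases with $s$. Since $\sigma_0\le\rho$, we have $\sigma_0^2/\Gamma(\sigma_0^2)\ge\sigma_0^2/(4\rho)=\epsilon_1\zeta/4$. This gives the lower bound. ∎

For commuting instances we use a different matrix.

**Lemma 5.3.** *If $w=1$, there is a polynomial $R$ in $K$ with all the properties in Lemma 5.2.*

*Proof.* Put $r=(\rho+\zeta)/2$ and $K_0=K-\frac{\rho-\zeta}2I$, so that $K_0^2-r^2I=\operatorname{diag}(CC^T,C^TC)$. Let

$$
R=\zeta I+2K_0\,\phi_{1/r}(K_0^2-r^2I)\,(K+\zeta I).
$$

Part (i) holds because $1/r\le2D$.

The eigenvalues of $K_\sigma$ are $-\zeta-\Delta$ and $\rho+\Delta$, where $\Delta=\sqrt{r^2+\sigma^2}-r$. The corresponding eigenvalues of $R$ are $\zeta+2\alpha\Delta$ and $\zeta+2\alpha(\rho+\Delta+\zeta)$, for some $\alpha\in[1,2]$ depending on $\sigma$. Thus $\zeta I\preceq|K|\preceq R\preceq9|K|$, which gives (ii). Also

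$$
\theta^*=1+\min_\sigma\frac{(2\alpha-1)\Delta}{\zeta+\Delta}.
$$

We always have $\Delta\le\sigma^2/\rho$. When $\sigma\ge\sigma_0$, we have $\Delta\ge\sigma_0^2/(3\rho)=\epsilon_1\zeta/3$. These two bounds give (iii). ∎

We now turn $K$ and $R$ into a pair of indefinite matrices. Set $\chi_1=2400$ and $\chi_0=2\chi_1^4$.

**Lemma 5.4.** *Let $R$ be given by (5.1) or by Lemma 5.3, and put $L=R/400-K$. The matrices $K/3$ and $L/3$, taken in either order as $A$ and $B$, satisfy the matrix conditions of Assumption 2.3 with*

$$
\mu=\tfrac12,\qquad\xi=\zeta/2400,\qquad\chi=\chi_1,\qquad\omega=\chi_0w.
$$

*Proof.* We have $\|K\|,\|L\|\le3$ and $P=R/2400$. By Lemma 5.2(ii), the eigenvalues of $R^{-1}L$ have modulus in $[1/400,3]$, and their signs are opposite to those of $R^{-1}K$. This proves (a) and (b). In the commuting case, (c) follows from Lemma 2.4(i).

For (5.1), we check (c) block by block. By (5.2),

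$$
\|R_\sigma\|\le20w(\rho+\sigma),\qquad\|K_\sigma\|\ge\frac{\rho+\sigma}2,\qquad\|L_\sigma\|\ge\max\Big\{\sigma,\rho-\frac q{400}\Big\}\ge\frac{\rho+\sigma}3.
$$

Hence $\|P_\sigma\|\le w\|H\|$ for $H\in\{K_\sigma/3,L_\sigma/3\}$. By (2.1), both $H^2$ and $|\det H|\,I$ are at most $\chi_1^2\|P_\sigma\|P_\sigma$. The Cayley–Hamilton identity for the $2\times2$ matrix $|H|$ then gives

$$
|H|=\frac{H^2+|\det H|\,I}{\operatorname{tr}|H|}\preceq2\chi_1^2wP_\sigma.
$$

Using (2.1) once more, we get $P_\sigma\preceq\chi_1^2HP_\sigma^{-1}H\preceq2\chi_1^4w|H|$. ∎

### 5.3. Proof of Theorem 2.6

Put $\epsilon_1=10^6\epsilon$. We take $c$ small enough that $\epsilon_1\le1$ and that Lemma 5.1 applies to the values of $\sigma_0$ below.

*The reduction.* All our instances have $a=b=0$. By Lemma 2.1 and weak duality,

$$
v^*=\max\{\lambda d:\lambda\ge0,\ A+\lambda B\succeq0\}.
$$

Let $K$ and $L$ be indefinite with $K+L\succ0$, and let $\lambda^*=\max\{\lambda:L+\lambda K\succeq0\}$. The instance $(A,B,d)=(L,K,1)$ has value $\lambda^*$, and the instance $(K,L,-1)$ has value $-1/\lambda^*$. These values do not change if both matrices are scaled by the same positive factor.

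Suppose that $K$ and $L$ are built from $C$. Suppose also that there are fixed numbers $1\le\lambda_1<\lambda_2\le4$, with $\lambda_2-\lambda_1\ge\epsilon_1/2000$, such that $\lambda^*\le\lambda_1$ for small inputs and $\lambda^*\ge\lambda_2$ for large inputs. In both instances, the values for small and large inputs then differ by at least $\epsilon_1/32000>2\epsilon$. An estimate of $v^*$ within $\epsilon$ therefore solves the problem of Lemma 5.1.

Write $T_K$ and $T_L$ for the two budgets. By choosing the instance, we can make $T_L$ equal to either $T_A$ or $T_B$. The dimensions below are at most $\xi^{-1}\epsilon^{-1/2}$. We reach dimension $n$ by appending an identity block to both $A$ and $B$, which preserves the value, the assumption and commutativity.

*Part (i).* Let $\gamma=\max\{\xi,1/\chi,1/\omega\}\le1/4$, and take

$$
K=\operatorname{diag}(-\gamma I,\,1),\qquad L=\operatorname{diag}\big(3\gamma I+\tfrac14C^TC,\,-\gamma\big).
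$$

These matrices commute. All eigenvalues of $K$ and $L$ have modulus in $[\gamma,1]$, and $\gamma I\preceq(K+L)/2\preceq I$. Thus Assumption 2.3 holds with $\mu=1/2$.

Here $\lambda^*=3+\sigma_{\min}(C)^2/(4\gamma)$, so the reduction applies with $\sigma_0^2=\epsilon_1\gamma$. A product with $K$ requires no access to $C$, and a product with $L$ takes two products with $C$ and $C^T$. Lemma 5.1 gives $T_L=\Omega((\gamma\epsilon)^{-1/2})$.

*Part (ii).* Let $\zeta=2400\xi$. If $\zeta>1$, the claim follows from (i) after decreasing $c$. Otherwise, set

$$
t_1=\min\{t,\zeta^{-1/2}\}\ge t/49,\qquad w=\min\{t_1,\omega/\chi_0\},\qquad D=\frac{w}{\zeta t_1^2}.
$$

Then $D\ge w\ge1$ and $\rho=1/(wD)=\zeta t_1^2/w^2\ge\zeta$. Take the pair of Lemma 5.4 with $R$ given by (5.1). It satisfies Assumption 2.3 for every $C$ with $\|C\|\le1$.

Since $L+\lambda K=R/400+(\lambda-1)K$, we have $\lambda^*=1+\theta^*/400$. By Lemma 5.2(iii), the reduction applies with

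$$
\sigma_0=\sqrt{\epsilon_1\zeta\rho}=\frac{\sqrt{\epsilon_1}}{Dt_1}.
$$

A product with $K$ takes two products with $C$ and $C^T$, and a product with $L$ takes $O(D)$. Lemma 5.1 therefore gives

$$
T_K+D\,T_L\ge c_1Dt_1\epsilon^{-1/2}
$$

for an absolute constant $c_1>0$. If $T_L\le ct\epsilon^{-1/2}$ and $c\le c_1/98$, then

$$
T_K\ge\frac{c_1}2Dt_1\epsilon^{-1/2}=\frac{c_1w}{2\zeta t_1}\,\epsilon^{-1/2}\ge\frac{c_1}{4800\chi_0}\min\{1,\omega/t\}\,\xi^{-1}\epsilon^{-1/2}.
$$

This proves (ii). For commuting instances, take $w=1$ and use the matrix $R$ of Lemma 5.3. The same computation gives $T_K=\Omega(t^{-1}\xi^{-1}\epsilon^{-1/2})$. ∎

## 6. Conclusion

For fixed $\chi\ge\chi_0$, we have determined up to logarithmic factors which pairs of product counts suffice for the GTRS. The cost of a small definiteness margin can be moved to either matrix, at the price of raising its dependence on the margin from $\xi^{-1/2}$ to $\xi^{-1}$. Intermediate trades are possible for commuting matrices but give no advantage in general.

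Our bounds do not give the sharp dependence on $\chi$, and the upper and lower bounds differ by a factor $\ell^2$. Closing these gaps and analyzing Algorithm 2 in finite precision remain open.
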